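# Sharp lower bounds on parametric S-matrix correlations for weak and strong perturbations

Claude

*Autonomous unpublished manuscript*

> We ask how fast a perturbation with a given level-velocity variance can decorrelate the S-matrix of a chaotic cavity with many weakly coupled channels. We start from the known supersymmetric representation, for orthogonal or unitary symmetry and perturbations of any finite rank. When the rescaled perturbation is sufficiently weak or sufficiently strong, we prove that Macêdo's universal function is the exact infimum, at every decay width, of the modulus of the correlator maximized over the energy offset. At every strength, the time-resolved universal curve is a lower bound as long as it exceeds 0.43. Some restriction on time is necessary: we construct strong perturbations whose time-resolved correlator vanishes, at asymptotically the earliest time at which the bound can fail.

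The response of a chaotic system to an external parameter takes a universal form once the parameter is scaled by the variance of the level velocities [1]. Macêdo [2] carried this principle over to open systems. For a cavity weakly coupled to two leads he computed the autocorrelator of S-matrix elements as a function of the perturbation $U$ and the decay width $\Gamma$. He then discussed the two limits $U\gg U_c$ and $U\ll U_c$, where $U_c$ is the scale set by the velocities. His function is the Laplace transform of the fidelity amplitude later obtained by Stöckmann and Schäfer [3], which has been measured in microwave cavities [4].

The universal function does not describe every perturbation. A small movable scatterer gives different velocity statistics and an algebraic decay of fidelity [5]. Marchetti, Smolyarenko and Simons [6] found the $\sigma$-model action for a general perturbation. Gorin and López Vázquez [7], building on Köber *et al.* [8], obtained the corresponding fidelity amplitude. Their answer depends on all eigenvalues of the perturbation, so fixing $U_c$ leaves an infinite-dimensional family of correlators.

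To our knowledge it has not been determined whether some member of this family decays faster than the universal one. Bounds of Mandelstam–Tamm type [9] do not decide the question. They involve the variance of the perturbation in the initial state, which diverges with the matrix size in units of the squared level spacing.

We show that in both of Macêdo's limits no perturbation decorrelates the S-matrix more than the universal one, provided the comparison is made at the best energy offset. For a perturbation with symmetric spectrum the inequality can be read off from the known integrand, which is then positive. In general the integrand oscillates, and the difficulty is to control the cancellations. They can be complete in the time domain, and for strong perturbations we determine when this first happens.

The model is that of Ref. [2]. The cavity Hamiltonian is $H+UV$, where $H$ is an $N\times N$ matrix from the GOE ($\beta=1$) or GUE ($\beta=2$), with mean level spacing $\Delta$ at the band centre. The fixed matrix $V$ has the same symmetry. Each lead has infinitely many weak channels, with total transmissions $T^L$ and $T^R$. Put
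$$T=(1/T^L+1/T^R)^{-1},\qquad x=\pi\Gamma/\Delta=(T^L+T^R)/2 .$$

Write the nonzero eigenvalues of $UV$ as $N\Delta v_j/\pi$. By a *perturbation* we mean any nonempty finite list of nonzero real numbers $v_j$, kept fixed as $N\to\infty$. Its *strength* $s>0$ is determined by the velocity variance at $U=0$:
$$s^2=\sum_jv_j^2=\frac{\pi^2\beta}{2}\Big(\frac U{U_c}\Big)^2 .$$
We correlate the transmission amplitudes,
$$\chi_\beta(U,\omega)=\sum_{c\ne c'}\sum_{ab}\big\langle S^{cc'}_{ab}(E_\omega,U)\,S^{cc'}_{ab}(0,0)^*\big\rangle,\qquad E_\omega=\frac\Delta\pi\Big(\sum_j\arctan v_j-\omega\Big).$$
Thus the offset $\omega$ is measured from the mean drift of the levels. In the universal limit, $\omega=0$ corresponds to the traceless perturbation of Ref. [2].

The supersymmetric representation of $\chi_\beta$ is as follows. Let $t/2$ be the time in units of the Heisenberg time. For $\max(0,t-2)\le\rho\le t$ and $0\le\eta\le\rho$ define
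$$\mu=1+\rho-t,\qquad \lambda_\pm=1+\rho\pm\sqrt{\rho^2-\eta^2},\qquad D=\tfrac12t(t+2\mu)+\tfrac12(\rho^2-\eta^2).$$
Let $\langle\cdot\rangle_t$ denote the average with respect to
$$\frac{2D(1-\mu^2)\,d\rho\,d\eta}{\sqrt{\eta^2+4\rho+4}\,(t^2-\rho^2+\eta^2)^2}\quad(\beta=1),\qquad\quad \frac{t+2\mu}{2t}\,d\rho,\ \ \eta=\rho\quad(\beta=2).\tag{1}$$
Both are probability measures [3]. With
$$\psi(\xi)=\sum_j\big[\ln(1+iv_j\xi)-i\xi\arctan v_j\big],\qquad \sigma=\tfrac12\psi(\lambda_+)+\tfrac12\psi(\lambda_-)-\psi(\mu),$$
one has
$$\chi_\beta(U,\omega)=2Tx\,F(x+i\omega),\qquad F(z)=\int_0^\infty e^{-zt}f(t)\,dt,\qquad f(t)=\langle e^{-\sigma}\rangle_t .\tag{2}$$

Up to the drift phase, $f$ for $\beta=1$ is Eq. (23) of Ref. [7], and $\sigma$ is the action in Eqs. (9) and (19) of Ref. [6]. For $\beta=2$, Eq. (2) combines that action with the weight of Refs. [2,3]. We take this representation as given. Everything below is a rigorous statement about the integrals (1) and (2).

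The universal functions are
$$f_0(t)=\langle e^{-s^2D}\rangle_t,\qquad F_0(z)=\int_0^\infty e^{-zt}f_0(t)\,dt .$$
In Macêdo's notation, $2F_0(x)=I_\beta(x,s/\sqrt2)$. Since $f_0>0$, the maximum of $|F_0(x+i\omega)|$ over $\omega$ is $F_0(x)$.

Our three results hold for $\beta=1$ and $2$.

**(A)** *Every perturbation satisfies*
$$\operatorname{Re}f(t)>f_0(t)\qquad\text{if}\quad 0<s^2(t+t^2/\beta)\le2,\tag{3}$$
*and in particular at every $t>0$ with $f_0(t)\ge0.43$. For all $x,s>0$,*
$$\sup_\omega|F(x+i\omega)|\ge\frac1{2\,(x+s\sqrt{2/\beta}+s^2)} .\tag{4}$$
*If the list $v_j$ is symmetric under a change of sign, then $f(t)>f_0(t)$ for all $t>0$, and $F(x)>F_0(x)$ for all $x>0$.*

**(B)** *There are constants $0<s_0<s_1<\infty$ such that every perturbation with $s\le s_0$ or $s\ge s_1$ satisfies*
$$\sup_\omega|F(x+i\omega)|>F_0(x)\qquad\text{for all }x>0.\tag{5}$$
*Given $\epsilon>0$, the constants can be chosen so that such perturbations also satisfy $|F(x)|>F_0(x)$ whenever $x\ge\epsilon(s+s^2)$.*

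**(C)** *Let $t_\beta(s)$ be the infimum of the times at which $|f(t)|<f_0(t)$ for some perturbation of strength $s$. Then*
$$\lim_{s\to\infty}s\,t_\beta(s)=u_\beta,\qquad u_2=2\sqrt\pi,\tag{6}$$
*where $u_1\in(0,\infty)$ is given by Eq. (20) below. For each $u>u_\beta$ and all large $s$, some perturbation of strength $s$ has $f(u/s)=0$.*

The right-hand sides of (3) and (5) cannot be raised. Take $J$ eigenvalues $s/\sqrt{2J}$ and $J$ eigenvalues $-s/\sqrt{2J}$. As $J\to\infty$ we have $\psi(\xi)\to s^2\xi^2/2$, so $f\to f_0$, and $F\to F_0$ uniformly in $\omega$. The same limit extends the bounds, in non-strict form, to perturbations that also have a global component.

We begin the proofs with some properties of the measures (1). Introduce the profile
$$m=\tfrac12\mathbf 1_{[\mu,\lambda_+]}+\tfrac12\mathbf 1_{[\mu,\lambda_-]},\qquad\text{so that}\qquad \int m=t,\quad\int m\,\xi=D,\quad\int m\,\psi'=\sigma .$$
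It is supported in $[\max(-1,1-t),\ell]$, where $\ell=1+2t$. First,
$$\tfrac12t|t-2|\le D\le D_+\equiv t+t^2/\beta,\qquad \langle D\rangle_t\ge\tfrac23D_+ .\tag{7}$$
The pointwise bounds follow from $|t-2|\le t+2\mu\le t+2$. For $\beta=2$, integration gives $\langle D\rangle_t-\frac23D_+=(t-2)^2\min(t,2)/12$. For $\beta=1$, the linear response formula [10,3] reads
$$\langle D\rangle_t=D_+-4\int_0^{t/2}(t/2-\tau)\,b_{\rm GOE}(\tau)\,d\tau .$$
The two-level form factor obeys $0\le b_{\rm GOE}\le1$ and $\int_0^\infty b_{\rm GOE}=\frac12$. The subtracted term is therefore at most $\min(t^2/2,t)\le D_+/3$.

Second,
$$\int_1^3\langle e^{-kD}\rangle_t\,dt=O(k^{-2})\qquad(k\to\infty).\tag{8}$$
Indeed, $p=t+2\mu$ is the sum of the nonnegative variables $\rho$ and $1+\mu$, and $D\ge p/2$ for $t\ge1$. The densities (1) are bounded where $p\le\frac12$. Hence $\{p\le\epsilon\}$ has measure $O(\epsilon^2)$, which gives (8).

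Third, put $g=2/\beta$ and $m_\infty=g^{-1}\mathbf 1_{[0,gt]}$. Then
$$t^{-1}\|m-m_\infty\|_{L^1}\to0\quad\text{in probability as }t\to\infty.\tag{9}$$
For $\beta=2$ the norm is at most 2. For $\beta=1$ it is at most $\lambda_-+2\le\eta+3$. In that case the density is at most $2D_+\eta^{-5}$, so $\eta\ge\epsilon t$ has probability $O(t^{-2})$.

Next we split the action into modulus and phase. Define
$$\gamma(\xi)=\sum_j\frac{v_j^2\xi}{1+v_j^2\xi^2},\qquad\theta(\xi)=\sum_j\frac{v_j^3\xi^2}{1+v_j^2\xi^2},\qquad\alpha(\xi)=\sum_j\frac{v_j^4\xi^3}{1+v_j^2\xi^2}\equiv s^2\xi\,\delta(\xi).$$
Then $\alpha+\gamma=s^2\xi$ and $\psi'=\gamma-i(\theta-\bar\theta)$, where $\bar\theta=\int_0^1\theta$. For $\xi>0$ we have $0<\delta<1$; the functions $\delta$ and $\xi\gamma$ increase, and $\delta/\xi^2$ decreases.

Let $\Theta$ be the sum of the absolute values of the terms of $\theta$. The Cauchy–Schwarz inequality and termwise differentiation give
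$$\Theta^2\le\alpha\gamma\le s^4\xi^2\delta,\qquad|\theta'|\le2\Theta/|\xi|\le2s^2\sqrt\delta .\tag{10}$$
Write
$$\sigma=A-ib,\qquad A=\int m\gamma,\qquad b=\int m\theta-t\bar\theta,\qquad a=\int m\alpha=s^2D-A .$$
The function $n(\xi)=m(\xi)-m(-\xi)$ is nonnegative for $\xi>0$. As $\gamma$ and $\alpha$ are odd, $A=\int_0^\infty n\gamma$ and $a=\int_0^\infty n\alpha$. Both are positive almost surely.

The central estimate is
$$b^2\le aA .\tag{11}$$
It says that $\sigma$ lies in the disc whose diameter joins $0$ to the universal action $s^2D$.

To prove it, let $\varphi\ge0$ be even and increasing on $[0,\infty)$, with $\bar\varphi=\int_0^1\varphi$. On $(0,1)$ the function $m(\xi)$ is nondecreasing and $m(-\xi)$ is nonincreasing. For $\xi>1$ we have $m(-\xi)=0$ and $\varphi\ge\bar\varphi$. Also $\int_{-\infty}^0m\le t/2\le\int_0^\infty m$. Chebyshev's integral inequality thus gives
$$\int_{-\infty}^0m\varphi\le\tfrac12t\bar\varphi\le\int_0^\infty m\varphi,\qquad\text{whence}\qquad\Big|\int m\varphi-t\bar\varphi\Big|\le\int_0^\infty n\varphi .$$
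Apply this to the absolute value of each term of $\theta$. The result is $|b|\le\int_0^\infty n\Theta$, and (11) follows from (10) and Cauchy–Schwarz.

We record three further estimates. The monotonicity of $\delta$ and (11) give
$$a\le\delta(\ell)\,s^2D,\qquad b^2\le\delta(\ell)\,(s^2D)^2 .\tag{12}$$
Since $m\ge\frac12$ on $[1,t-1]$ and $\xi\gamma$ increases,
$$A\ge\tfrac12\,\xi_0\gamma(\xi_0)\ln\frac{t-1}{\xi_0}\qquad(1\le\xi_0\le t-1).\tag{13}$$
Finally, let $t\le\frac12$ and $\theta_1=\theta(1)-\bar\theta$. Then $m$ is supported in $[1-t,1+2t]$, and $|\theta_1|\le\Theta(1)$. From (10) and the monotonicity of $\delta$ and $\delta/\xi^2$,
$$a\ge(1-t)^3ts^2\delta(1),\qquad|b-t\theta_1|\le8t^2s^2\sqrt{\delta(1)},\qquad\theta_1^2\le s^4\delta(1)\,[1-\delta(1)].\tag{14}$$

*Proof of* (A). If $s^2D_+\le2$, then $A\le2-a$. By (11), almost surely,
$$\cos b\ge1-\tfrac12b^2\ge1-a+\tfrac12a^2>e^{-a}.$$
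Multiplying by $e^{-A}$ and averaging gives (3). If instead $s^2D_+>2$, convexity and (7) give
$$f_0\le\langle e^{-2D/D_+}\rangle_t\le1-\tfrac23(1-e^{-2})<0.43 .$$
For a symmetric list $b=0$, so $f=\langle e^{a-s^2D}\rangle_t>f_0$ at all times.

To obtain (4), let $t_0$ solve $s^2D_+=2$. Then $2/t_0\le s^2+s\sqrt{2/\beta}$, and $f_0\ge e^{-2t/t_0}$ on $[0,t_0]$. Average $F(x+i\omega)$ against the Fejér probability density, whose Fourier transform is $(1-|t|/t_0)_+$. With $y=xt_0+2\ge2$, Eq. (3) yields
$$\sup_\omega\operatorname{Re}F(x+i\omega)\ge\int_0^{t_0}\Big(1-\frac t{t_0}\Big)e^{-yt/t_0}dt=t_0\frac{y-1+e^{-y}}{y^2}\ge\frac{t_0}{2y}.$$
This implies (4). ∎

*Proof of* (B). For any real $b_0$, take the real part of $e^{-ib_0}F(x)$ and use $\cos y\ge1-y^2/2$ and $e^a\ge1+a$. This gives
$$|F(x)|-F_0(x)\ge\int_0^\infty e^{-xt}\Big\langle e^{-s^2D}a-\tfrac12e^{-A}(b-b_0)^2\Big\rangle_t\,dt .\tag{15}$$
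We call the two terms the gain and the loss.

We first show that there is an absolute constant $K\ge1$ such that $|F(x)|>F_0(x)$ whenever $x\ge K(s+s^2)$. Put $G(t)=s^2t\ell\,\delta(\ell)$. This function increases, while $G/t^4$ decreases. Hölder's inequality gives $\int_0^\infty n\xi^3\ge D^3/t^2$, and hence $a\ge s^2\delta(\ell)D^3/(t\ell)^2$. By (7), $D\le t\ell$ and $\langle D\rangle_t\ge t\ell/6$. Therefore
$$\langle a\rangle_t\ge G/216,\qquad b^2\le s^2t\ell\,G .$$
With $r=xt$ we have $s^2t\ell\le(r+2r^2)/K$. For $b_0=0$ the right side of (15) is then at least
$$\frac{G(1/x)}x\left[\frac{e^{-4}}{216}\int_0^1r^4dr-\frac1{2K}\int_0^\infty e^{-r}(r+2r^2)(1+r^4)\,dr\right],$$
which is positive for large $K$.

Suppose now that (B) fails. Then there is a sequence of counterexamples with $s\to\infty$ or $s\to0$, and with $x\le K(s+s^2)$. We shall show that along a subsequence
$$|F(x')|>F_0(x)\quad\text{for some }x'\ge x,\tag{16}$$
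where $x'=x$ unless $x/(s+s^2)\to0$. The maximum principle in the half-plane $\operatorname{Re}z\ge x$ gives $\sup_\omega|F(x+i\omega)|\ge|F(x')|$. Thus (16) contradicts the failure of either assertion of (B). We pass to subsequences freely, and $C$ denotes constants independent of the member of the sequence.

(I) *Strong perturbations, $s\to\infty$.* Put $t=r/s^2$ and $\delta_*=\delta(1)$. We may assume that $x/s^2\to X$, $\delta_*\to d$ and $\psi'(1)/s^2\to\zeta$. By (14), $\operatorname{Re}\zeta\ge0$ and $|\zeta|^2\le1-d$. Since $D\ge t/2$ outside $1<t<3$, Eqs. (7) and (8) give
$$s^2F_0(x)\to1/(1+X).$$

Suppose $d>0$. As $|\psi''|\le s^2$, we have $\sigma\to\zeta r$ at fixed $r$. Hence $s^2F(x')\to1/(X'+\zeta)$ whenever $x'/s^2\to X'>0$. If $X>0$, take $x'=x$. If $X=0$, take $x'=X's^2$ with $0<X'<1-|\zeta|$. In both cases (16) follows.

Suppose $d=0$. By (14) we may assume that $\theta_1/(s^2\sqrt{\delta_*})\to q\in[-1,1]$. Choose $b_0=q\sqrt{\delta_*}/(1+X)$ and multiply (15) by $s^2/\delta_*$. By (14) and Fatou's lemma, the gain has lower limit at least
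$$\int_0^\infty e^{-(1+X)r}\,r\,dr=\frac1{(1+X)^2}.$$

For $t\le3$ we have $\delta(\ell)\le49\delta_*$. By (12), eventually $A\ge s^2D/2$ and
$$e^{-A}(b-b_0)^2\le C\delta_*e^{-s^2D/4}.$$
The loss from $1\le t\le3$ therefore tends to zero, by (8). So does the loss from $t\ge3$: there (13) with $\xi_0=1$ gives $e^{-A}\le(t-1)^{-s^2/4}$, while $(b-b_0)^2\le C\delta_*s^4t^6$. On $t\le1$, dominated convergence and (14) show that the loss tends to
$$\frac{q^2}2\int_0^\infty e^{-(1+X)r}\Big(r-\frac1{1+X}\Big)^2dr=\frac{q^2}{2(1+X)^3}.$$
This is smaller than the gain, so (16) holds with $x'=x$.

(II) *Weak perturbations, $s\to0$.* Put
$$t=\frac r{s\sqrt g},\qquad\kappa_j=\frac{v_j\sqrt g}s,\qquad\nu_j=\frac{\kappa_j^2}g,\qquad\delta_*=\delta(\sqrt g/s)=\sum_j\frac{\nu_j\kappa_j^2}{1+\kappa_j^2}.$$
The weights $\nu_j$ sum to one. We may assume that $x/(s\sqrt g)\to X$ and $\delta_*\to d$. Define real functions $\hat a,\hat b$ by
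$$\Psi(r)\equiv\int m_\infty(\gamma-i\theta)=\frac1g\sum_j\big[\ln(1+i\kappa_jr)-i\kappa_jr\big]=\frac{r^2}2-\delta_*\hat a(r)-i\sqrt{\delta_*}\,\hat b(r).$$
We have $\delta(\ell)\le C(1+r)^2\delta_*$ and $t|\bar\theta|\le sr\sqrt{\delta_*}$. By (9) and (10), at fixed $r>0$,
$$s^2D-r^2/2\to0,\qquad a/\delta_*-\hat a(r)\to0,\qquad b/\sqrt{\delta_*}-\hat b(r)\to0\tag{17}$$
in probability. With (7) providing domination,
$$s\sqrt g\,F_0(x)\to R(X)\equiv\int_0^\infty e^{-Xr-r^2/2}dr .$$

For $d>0$ we need the following inequality. For each $d'>0$ there is $c(d')>0$ such that
$$\Big|\int_0^\infty e^{-X'r-\Psi(r)}dr\Big|\ge R(X')+c(d')\,e^{-X'}\qquad\text{if }X'>0,\ \delta_*\ge d'.\tag{18}$$
Its proof combines Carleman's bound for regularized determinants with the path-lifting argument of Hadamard's inverse function theorem. The closest earlier result we know is that of Tang [11], who moved the contour to make the integrand positive. For $g=1$ and $X'=0$ he obtained the sharp lower bound $\pi/e$ for the real part. Since $\pi/e<R(0)$, the modulus in (18) is essential.

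Let $h(\lambda)=X'\lambda+\Psi(\lambda)$ and
$$w(\lambda)=\int_0^\infty e^{-h(\lambda+r)}dr,\qquad M(\lambda)=e^{h(\lambda)}w(\lambda).$$
These functions are holomorphic for $\operatorname{Re}\lambda>0$ and near $0$, and $w'=-e^{-h}$. Let $Z_j$ be independent gamma variables of shape $1/g$ and unit scale. For $\operatorname{Re}\lambda>0$ or $\lambda=0$,
$$e^{h(\lambda)-h(\lambda+r)}=\mathbb E\,e^{-rZ},\qquad Z=X'+\sum_j\Big(\frac{Z_j}{\lambda-i/\kappa_j}-\frac{i\kappa_j}g\Big),\qquad\operatorname{Re}Z\ge X'.$$
Hence $M=\mathbb E(1/Z)$ has positive real part and $|M|\le1/X'$.

The solution of $d\lambda/d\tau=M(\lambda)$, $\lambda(0)=0$, therefore moves to the right at bounded speed and exists for all $\tau\ge0$. Along it $dw/d\tau=-w$, so
$$|w(0)|=\int_0^\infty|w(\lambda(\tau))|\,d\tau=\int|e^{-h(\lambda)}|\,|d\lambda| .$$
The path has infinite length. Otherwise it would end at a zero of $w$ in the right half-plane, which $\operatorname{Re}M>0$ excludes. Parametrize it by arc length $r$, so that $|\lambda(r)|\le r$.

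Let $\mathcal C_\kappa$ be the circle $|\lambda-i/\kappa|=1/|\kappa|$. The inequality $\ln y\le y-1$ with $y=|1+i\kappa\lambda|$ gives
$$\operatorname{Re}\big[\ln(1+i\kappa\lambda)-i\kappa\lambda\big]\le\tfrac12\kappa^2\big[|\lambda|^2-\operatorname{dist}(\lambda,\mathcal C_\kappa)^2\big].$$
Consequently,
$$|w(0)|\ge\int_0^\infty e^{-X'r-r^2/2}\Big[1+\sum_j\nu_jQ_{\kappa_j}(r)\Big]dr,$$
where
$$Q_\kappa(r)=\tfrac12\big[r^2-|\lambda(r)|^2+\operatorname{dist}(\lambda(r),\mathcal C_\kappa)^2\big]\ge0 .$$

Consider $\int_0^1Q_\kappa\,dr$ over all 1-Lipschitz paths starting at $0$ and all $|1/\kappa|\le\sqrt{2/d'}$, with $\mathcal C_\infty=\{0\}$. This is a continuous function on a compact set. It never vanishes, because a straight segment of unit length cannot lie in a circle or a point. It thus has a positive minimum. The indices with $\kappa_j^2\ge d'/2$ carry weight at least $d'/2$, and (18) follows.

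If $d>0$, apply (18) with $d'=d/2$ and $X'=x'/(s\sqrt g)$. By (17) and dominated convergence, $s\sqrt g\,F(x')$ differs from the integral in (18) by $o(1)$ when $X'$ has a positive limit. If $X>0$, take $x'=x$. If $X=0$, fix $X'$ so small that $R(X')+c(d')e^{-X'}>R(0)$. This proves (16).

It remains to treat $d=0$. We have $\hat a'(r)=r\,\delta(r\sqrt g/s)/\delta_*$. The monotonicity properties of $\delta$ and (10) give
$$\hat a(0)=\hat b(0)=0,\qquad\hat a'(1)=1,\qquad\hat a'\le\max(r,r^3),\qquad\hat b'^2\le r\hat a'\le4\hat a .\tag{19}$$
They also give $|\hat a''|+|\hat b''|\le C(1+r)^2$. So we may assume that $\hat a$ and $\hat b$ converge locally in $C^1$. The limits, denoted by the same letters, satisfy (19).

Take $\xi_0=6/s$ in (13). Then $\xi_0\gamma(\xi_0)\to36$, so eventually $e^{-A}\le C(1+r)^{-8}$. By (12), $b^2\le C\delta_*(1+r)^6$. Dominated convergence therefore applies to the loss in (15), and Fatou's lemma to the gain. Let $\tau$ be a random variable with density $P(r)=e^{-Xr-r^2/2}/R(X)$ on $r>0$, and choose $b_0=\sqrt{\delta_*}\,\mathbb E\hat b(\tau)$. Then
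$$\liminf\frac{s\sqrt g}{\delta_*}\big(|F(x)|-F_0(x)\big)\ge R(X)\big[\mathbb E\hat a(\tau)-\tfrac12\operatorname{Var}\hat b(\tau)\big].$$

We show that the bracket is positive, using Hoeffding's covariance identity and Schur's test. The kernel $k(r,r')=\operatorname{Cov}(\mathbf 1_{\tau>r},\mathbf 1_{\tau>r'})$ is strictly positive, and $\operatorname{Var}\hat b=\iint k(r,r')\hat b'(r)\hat b'(r')$. Since $(rP)'=(1-Xr-r^2)P$,
$$\int k(r,r')\,r'\,dr'=\tfrac12\operatorname{Cov}(\mathbf 1_{\tau>r},\tau^2)\le\tfrac12\operatorname{Cov}(\mathbf 1_{\tau>r},\tau^2+X\tau)=\tfrac12rP(r).$$
Combining this with $2\hat b'(r)\hat b'(r')\le\hat b'(r)^2r'/r+\hat b'(r')^2r/r'$ and (19), we find
$$\operatorname{Var}\hat b\le\tfrac12\mathbb E\,\hat b'^2\le2\,\mathbb E\,\hat a .$$
Equality in the first step requires $\hat b'\propto r$. Equality in the second requires $\hat a=r^4/4$ and $\hat b'=\pm r^2$. These conditions are incompatible. Thus (16) holds with $x'=x$, which completes the proof of (B). ∎

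*Proof of* (C). For $t\le\frac12$, rescale $(\rho,\eta)=t(\rho',\eta')$ and put
$$Y=\frac1{t^2}\int m\,(\xi-1)=\rho'-\tfrac12+\tfrac12(\rho'^2-\eta'^2).$$
As $t\to0$, the measure (1) tends to the uniform law of $\rho'=\eta'$ on $[0,1]$ for $\beta=2$. For $\beta=1$ it tends to the density $2(1-\rho')(1-\rho'^2+\eta'^2)^{-2}$ on $0\le\eta'\le\rho'\le1$. In both cases the ratio of the densities tends uniformly to one.

Let $L_\beta(z)$ be the mean of $e^{-zY}$ in the limit law. Let $\mathcal K$ be the closed convex hull of $\{(1+iv)^{-2}:v\ne0\}$, and define
$$u_\beta=\min\{u>0:\ L_\beta\text{ has a zero in }u^2\mathcal K\}.\tag{20}$$
The set $\mathcal K$ contains $1$, $\pm i/2$ and $-1/8$, so $0$ is an interior point. The function $L_\beta$ is entire of exponential type and $Y$ is not constant. By Hadamard's factorization theorem $L_\beta$ has a zero, and so $0<u_\beta<\infty$.

For $\beta=2$ we have $L_2(z)=\sinh(z/2)/(z/2)$, with zeros at the nonzero multiples of $2\pi i$. The inequality $v^4-4|v|+3\ge0$ shows that $|\operatorname{Im}\zeta|-\operatorname{Re}\zeta\le\frac12$ on $\mathcal K$. Hence $\mathcal K$ meets the imaginary axis in $[-i/2,i/2]$, and $u_2^2=4\pi$.

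Now let $t=u/s$ with $u$ bounded, and let $s\to\infty$. On the support of $m$ we have $|\psi'''|\le2s^2$. Therefore
$$\sigma=t\psi'(1)+u^2\zeta Y+O(1/s),\qquad\zeta=\frac{\psi''(1)}{s^2}=\frac1{s^2}\sum_j\frac{v_j^2}{(1+iv_j)^2}\in\mathcal K .$$
Uniformly in $u$ and in the perturbation,
$$e^{t\psi'(1)}f(t)=L_\beta(u^2\zeta)+o(1),\qquad e^{ts^2}f_0(t)=L_\beta(u^2)+o(1).\tag{21}$$

Fix $u_0<u_\beta$, let $u\le u_0$, and put $B=ts^2\delta(1)$. On $u_0^2\mathcal K$ the function $|L_\beta|$ is bounded away from zero. By (21), $|f|/f_0\ge ce^B$ for some $c>0$ and all large $s$. This is at least one once $B\ge B_0$, for a constant $B_0$. If $B\le B_0$, Eq. (14) gives, for large $s$,
$$e^a\cos(b-t\theta_1)\ge(1+B/8)(1-32u_0^3B/s)\ge1 ,$$
and again $|f|\ge f_0$. Hence $\liminf s\,t_\beta(s)\ge u_\beta$.

For the example, fix $u>u_\beta$. There is an interior point $\zeta_0$ of $\mathcal K$ with $L_\beta(u^2\zeta_0)=0$. Choose a small closed triangle in the interior of $\mathcal K$ that surrounds $\zeta_0$ and contains no other zero of $L_\beta(u^2\zeta)$. Its vertices are finite convex combinations of points $(1+iw_k)^{-2}$ with real $w_k\ne0$. So every $\zeta$ in the triangle can be written as $\sum_kp_k(\zeta)(1+iw_k)^{-2}$, with continuous weights $p_k\ge0$ that sum to one.

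Put $n_k=s^2p_k(\zeta)/w_k^2$. For each $k$, take $\lfloor n_k\rfloor$ eigenvalues equal to $w_k$ and one equal to $w_k\sqrt{n_k-\lfloor n_k\rfloor}$, omitting the latter if it vanishes. This perturbation has strength exactly $s$. Its function $\psi$ depends continuously on $\zeta$, and $\psi''(1)/s^2=\zeta+O(s^{-2})$.

By (21), $e^{t\psi'(1)}f(t)$ at $t=u/s$ is a continuous function on the triangle that converges uniformly to $L_\beta(u^2\zeta)$. For large $s$ it has nonzero winding number along the boundary, so it vanishes somewhere inside. At that point $f(u/s)=0<f_0(u/s)$, which proves (C). ∎

For strong perturbations, then, the bound $|f|\ge f_0$ survives far beyond the range (3). It first fails when $f_0$ has fallen to $\exp[-(u_\beta+o(1))s]$.

We have not proved the sharp inequality (5) for all $x$ at intermediate strengths $s_0<s<s_1$. There it is established only for symmetric spectra or for $x\ge K(s+s^2)$, and otherwise we have only the weaker bound (4). The compactness argument also gives no numerical values for $s_0$ and $s_1$. It would be interesting to know whether $|F(x)|>F_0(x)$ holds without any restriction.

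To summarize, for sufficiently weak or sufficiently strong perturbations, Macêdo's function is the infimum of the S-matrix correlation, taken at the best energy offset, over all perturbations with the given velocity variance. In particular, his tail $4(\Gamma/\Delta)T/[\pi\beta(U/U_c)^2]$ is in this sense optimal in both its exponent and its coefficient. The time-resolved bound (3) holds at every strength and could be tested in a microwave cavity by comparing a wall displacement with the insertion of small scatterers.
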